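\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\operatorname{profit}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\del}{\operatorname{del}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\eps}{\varepsilon}

\title{Euclidean Grain Mixing with Few Elevators\\Has an Additive Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A farmer can raise the value of a wheat harvest by blending bins so that truckloads reach better protein grades. Planning these blends is NP-hard, and the algorithms proposed for it have been heuristics. We give approximation schemes for the case where prices do not fall as protein rises and each truck draws on at most a fixed number of bins. For every fixed $\eps>0$, a deterministic polynomial-time algorithm comes within $\eps$ times the top price, per bushel that an optimal plan sells, of the maximum profit. It requires either that costs are given by distances in the plane and the elevators occupy a fixed number of locations, or that costs depend on the bins only through a fixed number of sites. Stocks, protein contents, capacities and the number of grades are arbitrary, and every capacity and grade threshold is respected exactly. With any number of elevator locations in the plane, we obtain the same guarantee in quasi-polynomial time. Unless $\mathrm P=\mathrm{NP}$, the schemes cannot be made fully polynomial, their error cannot be made relative to the net profit, and they do not extend to arbitrary metric mixing costs.
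\end{abstract}

\section{Introduction}
Grain elevators pay for wheat according to a table of protein grades. A truckload that misses a threshold by a small margin is paid the lower price on every bushel, so a little high-protein wheat in the right truck can be worth far more than its own sale price. A farmer with several bins must decide which of them to combine, in what amounts, and where to sell each load, while paying for the travel between bins and for delivery. This is the grain mixing problem.

\citet{noor_np} studied the complexity of this problem and argued that its hardness justifies turning to approximate methods. Their work leaves open whether an efficient algorithm can guarantee nearly all of the attainable profit. The question matters most for the instances that they describe as arising on farms, where prices rise with protein, costs reflect distance, and there are only a few local elevators.

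In this paper we answer the question for such instances. We assume throughout that prices are nondecreasing in protein, that the trucks are listed individually, and that a truck visits at most $k$ bins for a fixed $k$. The original problem has $k=2$. For every fixed $\eps>0$, we compute a plan that falls short of any other plan by at most $\eps$ times the top price for each bushel the other plan sells. The running time is polynomial when
\begin{itemize}
\item costs are Euclidean and the elevators occupy a fixed number of locations; or
\item the bins stand at a fixed number of sites, with any number of elevators and arbitrary site-dependent costs; or
\item costs are Euclidean and every delivery costs at least a fixed fraction of the top-price value of the largest truckload.
\end{itemize}
For all other Euclidean instances it is quasi-polynomial. When an optimal plan nets a constant fraction of the top price per bushel, these are $(1-\eps)$-approximations in the usual sense. The exponents grow quickly with $1/\eps$, so the results concern complexity and are not a proposal for a practical solver.

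There are two main difficulties. First, protein contents cannot be rounded, because prices jump at the thresholds. We take loads apart and show that their pieces can be exchanged according to their \emph{rank} in certain orders. Second, loads come in logarithmically many sizes, which compete for the same bins and elevators. Guessing the relevant information for every size takes quasi-polynomial time. We avoid this by showing that a linear program needs only a constant amount of advice about each of $O(\log N)$ heavily used bins and elevators, where $N$ is the input length. It does not need to know which ones they are, so the advice can be enumerated in polynomial time.

\section{Background}
The grain mixing problem was introduced by \citet{noor_21} and developed by \citet{noor_22}, who used genetic algorithms and differential evolution. \citet{li_14} applied a hybrid evolutionary method to a related Australian wheat blending problem. These methods were evaluated by experiment. \citet{noor_np} gave the formulation with truck and elevator capacities that we follow, along with two reductions from 3-dimensional matching. Both reductions forbid chosen pairs of bins through infinite mixing costs, and the second pays only at isolated protein values. We know of no earlier approximation scheme for the problem.

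The closest algorithmic results concern packing splittable items with a limit on the number of parts per container. \citet{chung_06} proved this strongly NP-hard for two parts, and \citet{epstein_12} and \citet{jay_22} gave approximation schemes. Schemes are also known for multiple knapsack \citep{chekuri_05} and for a fixed number of multiple knapsack constraints \citep{fairstein_20}, and \citet{buchem_20} studied additive schemes for load balancing. In these problems the contents of a container do not have to reach a quality threshold, and there is no cost that depends on which items are combined.

We use several known tools. Our exchange argument builds on linear grouping \citep{fl_81}, and the idea of forming groups from a fractional solution is due to \citet{fairstein_20}. The advice is enumerated by color coding \citep{alon_95,naor_95}. The rounding combines the Shapley--Folkman argument \citep{starr_69} with the method of \citet{st_93}. The quasi-polynomial scheme uses the shifted dissection of \citet{arora_98}, which \citet{das_15} combined with grouping for vehicle routing.

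\section{Grain Mixing Problem}
\subsection{A Simple Example}
Suppose that an elevator pays \$4 per bushel from 11\% protein and \$5 from 12\%. Trucks hold 100 bushels, a delivery costs \$30, and mixing costs \$10 per truck. One bin has 150 bushels at 11.9\% and another has 10 bushels at 13.5\%. Selling them separately takes three trucks and earns $600+50-90=\$560$. Two trucks that each take 75 bushels from the first bin and 5 from the second reach exactly 12\% and earn $800-80=\$720$.

If we rounded 11.9 down to 11.8, only half of the first bin could be lifted to the better grade. If we rounded it up to 12.0, we would plan loads that fail at the elevator. The same happens at any precision when the protein contents lie close enough to the threshold. However, the 5 bushels at 13.5\% could be replaced by 3 bushels at 14.5\%. Both contribute a surplus of $7.5$ over the threshold, and the size of the load hardly changes. Our algorithms are built on exchanges of this kind.

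\subsection{Problem Definition}
Fix an integer $k\ge1$. The input to the Grain Mixing ($GM$) problem has length $N$ and consists of:
\begin{itemize}
\item $B$: a set of bins, where bin $b$ has stock $u_b>0$ and protein content $p_b$. We also call $u_b$ its capacity.
\item $R$: a list of trucks, where truck $r$ has capacity $u_r$.
\item $M$: a set of elevators, where elevator $m$ has capacity $u_m$ and a list of \emph{grades} $(\tau,\pi)$. Such a grade offers $\pi\ge0$ per bushel for a truckload with protein at least $\tau$.
\item Nonnegative costs $\mix(b,b')$ and $\del(b,m)$, charged per truck.
\end{itemize}
An elevator without a capacity is modeled by setting $u_m$ to the total stock.

A \emph{load} consists of a truck, a \emph{route} $(b_1,\dots,b_j,m)$ with $1\le j\le k$, amounts $x_1,\dots,x_j\ge0$ with \emph{size} $q=\sum_i x_i>0$, and a grade $(\tau,\pi)$ of $m$ such that
\begin{equation}\label{eq:grade}
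\sum_{i=1}^j x_i\,(p_{b_i}-\tau)\ge0 .
\end{equation}
A route may repeat a bin. Its cost is $\sum_{i<j}\mix(b_i,b_{i+1})+\del(b_j,m)$, and the profit of the load is $\pi q$ minus this cost. A \emph{plan} is a set of loads on distinct trucks that respects all bin, truck and elevator capacities. The goal is to maximize its total profit. We write $\vol(P)$ for the total size of the loads of a plan $P$, and $\pi^*$ for the highest price in the input.

\begin{definition}[$\eps$-optimal plan]
A plan $A$ is $\eps$-optimal if $\pr(A)\ge\pr(P)-\eps\,\pi^*\vol(P)$ for every plan $P$.
\end{definition}

\begin{definition}[Cost models]
An instance is \emph{Euclidean} if its bins and elevators are rational points in the plane, $\mix(b,b')=\alpha\|b-b'\|$, and $\del(b,m)=c_0+\|b-m\|$. Here $\alpha>0$ is a fixed constant and $c_0\ge0$ is part of the input. An instance has \emph{$\sigma$ sites} if its bins are partitioned into $\sigma$ sets, and $\mix$ and $\del$ depend on each bin only through its set.
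\end{definition}

\section{Approximation Proofs}
Our main result is the following.

\begin{theorem}\label{thm:ptas}
Fix $k$, $\sigma$ and $\eps>0$. An $\eps$-optimal plan can be computed in deterministic polynomial time for
\begin{enumerate}
\item[(a)] Euclidean instances whose elevators occupy at most $\sigma$ distinct points, and
\item[(b)] instances with at most $\sigma$ sites.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:qptas}
Fix $k$ and $\eps>0$. For every Euclidean instance, an $\eps$-optimal plan can be computed in deterministic time $N^{O(\log N)}$. The time is polynomial if every delivery cost is at least $\beta\pi^*\max_{r\in R}u_r$ for a fixed $\beta>0$.
\end{theorem}

Running these algorithms with accuracy $\gamma\eps$ gives a multiplicative guarantee.

\begin{corollary}
Fix $\gamma>0$. If some optimal plan $P$ has $\pr(P)\ge\gamma\pi^*\vol(P)$, then in the settings and time bounds of Theorems~\ref{thm:ptas} and~\ref{thm:qptas} one can obtain at least $1-\eps$ times the maximum profit.
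\end{corollary}

The hypothesis holds, for example, if selling without any mixing already earns $\gamma\pi^*$ times the total stock.

For the proofs, scale money and distance so that $\pi^*=1$ (the case $\pi^*=0$ is trivial). Let $\delta=1/h$, where $h\ge4k$ is a power of two that is large enough in terms of $k$ and $\eps$. Constants hidden in error terms such as $O(\delta)$ depend only on $k$. Constants hidden in counts and running times may depend on all the fixed parameters.

\subsection{Rounding the Amounts}
Let $P$ be a plan that maximizes $\pr(P)-\eps\vol(P)$. Once the trucks, routes and grades are chosen, this is a bounded linear program in the amounts. Hence $P$ exists and can be taken to have amounts of polynomial bit length. If $P$ is empty, the empty plan is $\eps$-optimal. Otherwise every load of $P$ costs at most its size, since any other load could be removed with a gain.

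Let $V$ be the power of two with $V/2<\vol(P)\le V$. There are polynomially many possibilities for $V$. Whenever we guess a value, the algorithm tries every possibility and returns the best feasible plan found, including the empty plan. We guess $V$. It now suffices to find a plan of profit at least
\begin{equation}\label{eq:target}
\pr(P)-O(\delta V).
\end{equation}
For small $\delta$ this is at least $\pr(P)-\eps\vol(P)$, and the plan is $\eps$-optimal by the choice of $P$.

Multiply all capacities by $1+\delta$ and call the results the \emph{enlarged} capacities. Put
\[
q_0=\frac{\delta V}{|R|},\qquad \nu_b=\frac{\delta\min\{u_b,q_0\}}{k|R|}\quad(b\in B).
\]
A \emph{candidate} is a load that by itself respects the enlarged capacities, draws only multiples of $\nu_b$ from each bin $b$, has size in $[q_0/2,2V]$, and costs at most twice its size. Each amount has at most $2k|R|^2/\delta^2+1$ possible values, so there are polynomially many candidates.\footnote{Euclidean route costs may be irrational. The algorithms round them up to within $\delta q_0$, for the smallest $q_0$ tried. This changes the profit of any plan by at most $\delta V$ and does not affect Lemma~\ref{lem:round}, so we do not mention it again.}

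The \emph{weight} of a candidate of size $q$ is the power of two $w$ with $w/2<q\le w$. Such a candidate has cost at most $2w$ and profit at most $w$. Let $L$ be the number of powers of two from the smallest candidate weight to the largest. These two weights have ratio at most $4|R|/\delta$, so $L=O(\log N)$.

\begin{lemma}\label{lem:round}
There is a plan $P'$ for the enlarged capacities that consists of candidates, has total weight at most $4V$, and has profit at least $\pr(P)-2\delta V$.
\end{lemma}
\begin{proof}
Delete the loads of $P$ of size less than $q_0$, which loses at most $\delta V$. In each remaining load, with threshold $\tau$, round an amount taken from bin $b$ to a multiple of $\nu_b$. Round up if $p_b\ge\tau$ and down otherwise. This preserves \eqref{eq:grade}. A size $q$ changes by at most $\delta q_0\le\delta q$, and the total taken from bin $b$ grows by at most $k|R|\nu_b\le\delta u_b$. Thus the enlarged capacities hold, the loads are candidates, and at most another $\delta V$ is lost. A load of original size $q$ now has weight at most $2(1+\delta)q\le4q$.
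\end{proof}

Small violations of capacity are easy to remove. Suppose that some loads on distinct trucks have total size $O(V)$ and exceed the original capacities by a factor of at most $1+O(\delta)$. Divide all amounts by that factor. Since \eqref{eq:grade} is homogeneous, the result is a plan, and the profit falls by $O(\delta V)$. We call this step \emph{scaling down}.

\subsection{Exchanging Pieces of Loads}
We first sort the locations into zones within which costs are nearly the same.

\begin{lemma}\label{lem:zones}
In either cost model, for each weight $w$ the bins and elevators can be partitioned into \emph{zones} with the following property. If two routes visit the same sequence of zones and the first costs at most $2w$, then the second costs at most $\delta w$ more than the first. In the settings of Theorem~\ref{thm:ptas}, only $O(1)$ zones are visited by routes of cost at most $2w$.
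\end{lemma}
\begin{proof}
In the Euclidean model, the zones are the squares of a grid of side $\delta w/(4k\max\{1,\alpha\})$. Moving each stop within its square changes the cost of each of the at most $k$ legs by at most $\delta w/k$. A route of cost at most $2w$ has length at most $\rho w$, where $\rho=2/\min\{1,\alpha\}$. It therefore stays within distance $\rho w$ of its elevator, which leaves $O(1)$ squares for each elevator location.

In the site model, the zone of a bin is its site. The zone of an elevator $m$ is the vector of values $\min\{\lfloor\del(b,m)/(\delta w)\rfloor,\,2h+1\}$, with one bin $b$ from each site. There are at most $\sigma+(2h+2)^\sigma$ zones. The two routes have equal mixing costs. The relevant entry for the first route is at most $2h$, so the delivery costs differ by less than $\delta w$.
\end{proof}

The \emph{class} of a candidate consists of its weight $w$, the sequence of zones on its route for that weight, the numbers $\lfloor x_i/(\delta w)\rfloor$, and the number $\lfloor\pi/\delta\rfloor$. The class does not record protein. For a class $C$ of weight $w=w_C$, put
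\[
q_C=\delta w\sum_i\lfloor x_i/(\delta w)\rfloor .
\]
Every candidate in $C$ has size in $[q_C,\,q_C+k\delta w]$, and so $w/4\le q_C\le w$.

We take a candidate with $j$ bin stops apart into $j+2$ \emph{pieces}, one for each \emph{position}:
\begin{itemize}
\item for $i=1,\dots,j$, a bin piece $(b_i,x_i)$ of size $x_i$;
\item an elevator piece, consisting of the elevator and the grade, of size $q_C$;
\item a truck piece, consisting of the truck.
\end{itemize}
Each piece has the weight of its candidate, and pieces of different candidates are regarded as distinct.

\begin{definition}[Template]
A \emph{template} is a pair $(\ell,t)$, where $\ell$ is a candidate and $t$ is a threshold in the input that is at most the threshold of $\ell$. Let $\ell$ have class $C$ and bin pieces $(b_i,x_i)$.
\begin{itemize}
\item The $i$th bin piece $(b',x')$ of a candidate in $C$ \emph{fits} position $i$ if $x'(p_{b'}-t)\ge x_i(p_{b_i}-t)$.
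\item The elevator piece of a candidate in $C$ \emph{fits} if its threshold is at most $t$.
\item A truck \emph{fits} if its enlarged capacity is at least $q_C$.
\end{itemize}
\end{definition}

There are polynomially many templates. The pieces of a candidate $\ell$ with threshold $\tau$ fit the template $(\ell,\tau)$.

\begin{lemma}\label{lem:assemble}
Filling the positions of a template of class $C$ with any pieces that fit gives a load. Its size is at most $(1+4k\delta)q_C$, and its profit is at least that of any candidate in $C$ minus $(k+2)\delta w_C$.
\end{lemma}
\begin{proof}
Let the template be $(\ell,t)$, let $\ell$ have threshold $\tau$, and mark the data of the chosen pieces by primes. Since $\tau'\le t\le\tau$,
\[
\sum_i x'_i(p_{b'_i}-\tau')\ \ge\ \sum_i x'_i(p_{b'_i}-t)\ \ge\ \sum_i x_i(p_{b_i}-t)\ \ge\ 0 .
\]
So \eqref{eq:grade} holds exactly. The size lies in $[q_C,\,q_C+k\delta w_C]$, and $w_C\le4q_C$. Compared with any candidate in $C$, the price is lower by at most $\delta$, the size is lower by at most $k\delta w_C$, and by Lemma~\ref{lem:zones} the cost is higher by at most $\delta w_C$.
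\end{proof}

The next lemma shows that a constant number of templates account for almost all of any collection of candidates in a class. We need it for fractional collections, in which each candidate has a nonnegative \emph{mass} that is inherited by each of its pieces. To \emph{split} a candidate is to replace it by copies that share its mass. Let $K_1=(k+2)h^{k+1}$.

\begin{lemma}\label{lem:group}
Suppose that the candidates of a class have total mass $n>0$. In polynomial time we can split some of them, partition the pieces of positive mass into at most $K_1$ \emph{groups}, and list at most $K_1$ \emph{recipes}. A recipe names one group for each position and has a nonnegative multiplicity. The following hold.
\begin{enumerate}
\item Each recipe has a template such that every piece of each named group fits the corresponding position.
\item The total multiplicity of the recipes naming a group is at most the mass of that group.
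\item The total multiplicity of all recipes is between $(1-(k+1)\delta)n$ and $n$.
\end{enumerate}
If all masses are $0$ or $1$ and $h^2$ divides $n$, then nothing is split and all multiplicities are integers.
\end{lemma}
\begin{proof}
Sort the candidates of positive mass by increasing threshold. Cut the list into $h$ blocks of mass $n/h$, splitting a candidate if it lies across a cut. Let $t_s$ be the smallest threshold in block $s$, and let the group $E_s$ consist of the elevator pieces of that block.

For each block $s$ and each bin position $i$, sort the block by increasing $x_i(p_{b_i}-t_s)$ and cut it in the same way into $h$ parts of mass $n/h^2$. Let the group $G_{s,i,a}$ consist of the $i$th bin pieces of part $a$. All truck pieces form one more group. There are at most $kh^2+h+1\le K_1$ groups.

Each candidate now has a signature $(s,a_1,\dots,a_j)$, giving its block and its part for each position. For every signature that occurs and has $s>1$ and all $a_i<h$, create the recipe naming
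\[
G_{s,1,a_1+1},\ \dots,\ G_{s,j,a_j+1},\quad E_{s-1},\quad\text{and the truck group}.
\]
Its multiplicity is the total mass with that signature. Its template is $(\ell,t_s)$, for any $\ell$ with that signature. There are at most $h^{k+1}$ recipes, and the first property follows from the two sorting orders.

The group $G_{s,i,a+1}$ is named only on behalf of the candidates in part $a$, and $E_{s-1}$ only on behalf of those in block $s$. In each case those candidates have the same mass as the group. The truck group has mass $n$. This gives the second property. The omitted signatures have mass $\delta n$ for $s=1$ and at most $\delta n$ for each condition $a_i=h$, which gives the third. In the integral case, every cut falls between candidates.
\end{proof}

\subsection{The Polynomial-Time Scheme}
In the settings of Theorem~\ref{thm:ptas}, Lemma~\ref{lem:zones} shows that each weight has at most $K_0=O(1)$ classes. Put
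\[
K=K_0K_1,\qquad D=KL,\qquad w_0=\frac{\delta V}{K},\qquad \theta=\frac{\delta V}{D}.
\]
Applying Lemma~\ref{lem:group} to all classes produces at most $K$ groups and $K$ recipes of each weight, and at most $D=O(\log N)$ groups in all.

\paragraph{The largest loads.}
The set $P_0$ of loads of $P'$ with weight above $w_0$ has at most $4K/\delta=O(1)$ members. We guess $P_0$ and remove its trucks. Call the bins and elevators \emph{resources}, and let $U_v$ be the enlarged capacity of resource $v$ minus the amount used by $P_0$. From now on we keep only candidates that have weight at most $w_0$, use a remaining truck, and have no piece at a resource $v$ of size above $U_v$. The remaining weights are distinct powers of two, so
\begin{equation}\label{eq:geom}
K\sum_w w\le2Kw_0=2\delta V .
\end{equation}
We can therefore afford to lose one load for each group and each recipe.

\paragraph{Labels.}
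A piece at resource $v$ is \emph{small} if its size is at most $\delta U_v$. Otherwise it lies in \emph{band} $a$, where $h\le a<h^2$ and its size is in $(a\delta^2U_v,\,(a+1)\delta^2U_v]$. A \emph{label} is a vector $\lambda=(\lambda_a)$ of nonnegative integers with $\sum_a a\delta^2\lambda_a\le1$. There are $O(1)$ labels.

For a label $\lambda$ and a number $W$, let $Q_v(\lambda,W)$ be the polytope of nonnegative vectors $z$, indexed by the pieces $e$ at $v$, that satisfy
\begin{align}
\sum_{e\text{ in band }a}z_e&\le\lambda_a\qquad\text{for every }a,\label{eq:band}\\
\sum_{e\text{ small}}\size(e)\,z_e&\le\Big(1-\sum_a a\delta^2\lambda_a\Big)U_v,\label{eq:small}\\
\sum_e w_ez_e&\le W.\nonumber
\end{align}
Let $\lambda^v$ count the pieces of $P'\setminus P_0$ at $v$ in each band, and let $W_v\le 4kV$ be the total weight of its pieces at $v$. Since these pieces have total size at most $U_v$, the vector $\lambda^v$ is a label and their indicator vector lies in $Q_v(\lambda^v,W_v)$.

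Call $v$ \emph{busy} if $W_v>\theta$. As $\sum_vW_v\le4(k+1)V$, at most $H=4(k+1)D/\delta=O(\log N)$ resources are busy. Guessing the set of busy resources would take $N^{O(\log N)}$ trials. We guess only a map $\chi$ from resources to labels such that
\begin{equation}\label{eq:chi}
\chi(v)=\lambda^v\quad\text{for every busy }v .
\end{equation}
Its values on the other resources are arbitrary.

Polynomially many trials suffice for this. \citet{naor_95} construct, in time $2^{O(H)}N^{O(1)}$, a family of maps from a set of at most $N$ elements to $\{1,\dots,H\}$ such that every subset of at most $H$ elements is mapped injectively by some member. Compose each member with each of the $2^{O(H)}$ maps from $\{1,\dots,H\}$ to labels. One of the results satisfies \eqref{eq:chi}.

\paragraph{The linear program.}
There is a variable $y_\ell\ge0$ for each candidate $\ell$. Let $y^v$ be the vector that gives each piece at $v$ the value of its candidate. We maximize $\sum_\ell\pr(\ell)\,y_\ell$ subject to
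\begin{align}
\sum_\ell w_\ell y_\ell&\le4V,\nonumber\\
\sum_{\ell\text{ uses }r}y_\ell&\le1&&\text{for every truck }r,\nonumber\\
y^v&\in\operatorname{conv}\Big(Q_v(\chi(v),4kV)\ \cup\ \bigcup_\lambda Q_v(\lambda,\theta)\Big)&&\text{for every resource }v.\label{eq:hull}
\end{align}
In words, a resource may carry a large weight only under the label $\chi(v)$, but it may carry a small weight under any label.

Constraint \eqref{eq:hull} has a linear description of polynomial size \citep{balas_98}. Indeed, the convex hull of nonempty polytopes $\{z:A_iz\le d_i\}$ consists of the sums $\sum_iz_i$ with $A_iz_i\le\mu_id_i$, $\mu\ge0$ and $\sum_i\mu_i=1$. By \eqref{eq:chi}, the indicator vector of $P'\setminus P_0$ is feasible. An optimal solution $y$ therefore has value at least $\pr(P'\setminus P_0)$.

Apply Lemma~\ref{lem:group} with the masses $y$ to every class of positive mass. Write $n_G$ for the mass of a group $G$ and $w_G$ for the weight of its pieces. When a piece is split, we split the corresponding coordinate of every vector in the same proportion, so all the constraints above continue to hold.

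\begin{lemma}\label{lem:lp}
In polynomial time we can find a multiset of pieces, with $\hat n_G$ pieces from each group $G$, such that no truck occurs twice, the pieces at each resource $v$ have total size at most $(1+2\delta)U_v$, and
\[
\sum_G w_G\max\{0,\,n_G-\hat n_G\}\le3\delta V .
\]
\end{lemma}
\begin{proof}
We first give every resource a single label, and then make the numbers of pieces integral.

\medskip\noindent\underline{Step 1}: \emph{One label per resource.}
The solution of the linear program expresses each $y^v$ as a convex combination $\sum_i\mu_{v,i}z^{v,i}$. Here $z^{v,0}\in Q_v(\chi(v),4kV)$, and every other $z^{v,i}$ lies in some $Q_v(\lambda,\theta)$. We take $z^{v,i}=0$ when $\mu_{v,i}=0$, so that only pieces of positive mass occur.

Hold the vectors $z^{v,i}$ fixed and regard the coefficients $\mu_{v,i}\ge0$ as variables. Require that $\sum_i\mu_{v,i}=1$ for each $v$, and that each group of bin or elevator pieces keeps its total mass. This system is feasible and has one equation per resource and at most $D$ others. Compute a basic feasible solution. Its number of positive variables is at most the number of equations, and each resource has at least one. Hence at most $D$ resources have more than one.

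For these exceptional resources keep only $\mu_{v,0}z^{v,0}$, which lies in $Q_v(\chi(v),4kV)$. For every other resource keep the one vector with a positive coefficient. Leave the truck pieces unchanged, and call the resulting vector on all pieces $z$. Each resource now satisfies \eqref{eq:band} and \eqref{eq:small} for a single label. An exceptional resource loses weight at most $\theta$. Writing $z(S)=\sum_{e\in S}z_e$, we have $z(G)\le n_G$ and
\begin{equation}\label{eq:sf}
\sum_Gw_G\,(n_G-z(G))\le D\theta=\delta V .
\end{equation}

\medskip\noindent\underline{Step 2}: \emph{Integral numbers of pieces.}
Consider two families of sets of pieces. The first consists of the groups. The second contains the set of pieces of each truck, each band at each resource, and each prefix of the list of small pieces at each resource, sorted by decreasing size. Both families are laminar. The incidence matrix of a union of two laminar families is totally unimodular \citep[Theorem 41.11]{schrijver_03}. So we can compute an integer vector $\hat z\ge0$ with
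\[
\lfloor z(S)\rfloor\le\hat z(S)\le\lceil z(S)\rceil
\]
for every set $S$ in either family. Take $\hat z_e$ copies of each piece $e$. No truck occurs twice. Also $\hat n_G\ge z(G)-1$, which with \eqref{eq:geom} and \eqref{eq:sf} gives the bound $3\delta V$.

It remains to check a resource $v$, with label $\lambda$. Since $\lambda_a$ is an integer, at most $\lambda_a$ pieces are taken from band $a$. As $a+1\le(1+\delta)a$, the pieces in the bands have total size at most $(1+\delta)\sum_aa\delta^2\lambda_aU_v$. Let the small pieces have sizes $s_1\ge\dots\ge s_f$, and put $s_{f+1}=0$. Then
\[
\sum_{i=1}^fs_i\hat z_i=\sum_{i=1}^f(s_i-s_{i+1})\,\hat z(\{1,\dots,i\})\le\sum_{i=1}^fs_iz_i+s_1 .
\]
By \eqref{eq:small} and $s_1\le\delta U_v$, the total size at $v$ is at most $(1+2\delta)U_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Round the multiplicity of each recipe down, and make that many copies of the recipe. At most $n_G$ copies name the group $G$. For each $G$, cancel copies until at most $\hat n_G$ name it. The pieces of Lemma~\ref{lem:lp} now suffice to fill all remaining copies, and by Lemma~\ref{lem:assemble} each becomes a load.

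Let $n_C$ be the mass of class $C$, and let $n'_C\le n_C$ be the number of loads made in that class. The losses come from Lemma~\ref{lem:group}, from rounding the multiplicities, and from cancellation. In that order,
\[
\sum_Cw_C\,(n_C-n'_C)\le4(k+1)\delta V+2\delta V+3\delta V .
\]
Let $g_C\le w_C$ be the largest profit of a candidate in $C$. By Lemma~\ref{lem:assemble}, the new loads have total profit at least
\begin{align*}
\sum_Cn'_C\big(g_C-(k+2)\delta w_C\big)
&\ge\sum_Cn_Cg_C-\sum_Cw_C(n_C-n'_C)-4(k+2)\delta V\\
&\ge\pr(P'\setminus P_0)-O(\delta V).
\end{align*}
Add the loads of $P_0$. All trucks are distinct and the total size is $O(V)$. No original capacity is exceeded by more than the factor $(1+\delta)(1+2\delta)(1+4k\delta)$. After scaling down, Lemma~\ref{lem:round} shows that the plan meets \eqref{eq:target}.

There are polynomially many guesses for $V$, $P_0$ and $\chi$, and each is processed by sorting and by solving linear programs of polynomial size.
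\end{proof}

\subsection{Any Number of Elevator Locations}
With many elevator locations, the number of classes of one weight is no longer bounded. It is still bounded locally, and this permits dynamic programming.

\begin{proof}[Proof of Theorem~\ref{thm:qptas}]
We use all the candidates. Recall that a candidate of weight $w$ has a route of length at most $\rho w$. Fix an integer $\Lambda\ge2\rho/\delta$. For each of the $L$ weights $w$, take the grid of side $\Lambda w$, and translate all these grids by one vector chosen uniformly from a square of the largest grid. The grids are nested. Their nonempty squares, called \emph{cells}, form a tree once we add a root above the largest cells and attach each bin and elevator as a leaf below its smallest cell.

A route of weight $w$ is cut by the grid for $w$ with probability at most $2\rho/\Lambda\le\delta$. For some translation, the loads of $P'$ that are cut therefore have total weight at most $4\delta V$, and we delete them. In each coordinate, the cells containing the input points change at only $O(N|R|/\delta)$ values of the translation, so a suitable translation can be guessed. Assign each remaining load to the cell for its weight that contains its route. A cell meets $O(1)$ zones for its weight, so its loads belong to $O(1)$ classes.

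Consider one cell and one class, with $n$ loads. If $n\le h^3$, make each load its own template. Otherwise delete fewer than $h^2\le\delta n$ loads so that $h^2$ divides their number, and apply the integral case of Lemma~\ref{lem:group}. Fill the resulting templates using each original piece at most once. For a constant $K_2$, this produces an \emph{arrangement}, by which we mean:
\begin{itemize}
\item for each cell, at most $K_2$ templates of its weight, with integer multiplicities, such that the total weight over all cells is at most $4V$;
\item for each copy of a template, a fitting truck and fitting pieces at bins and an elevator inside its cell, such that the trucks are distinct and the piece sizes respect the enlarged capacities.
\end{itemize}
An arrangement is allowed to use several copies of a piece. Its \emph{value} is the sum of $\pr(\ell)$ over all copies of its templates $(\ell,t)$.

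By Lemma~\ref{lem:assemble}, profits of candidates in a class $C$ differ by at most $(k+2)\delta w_C$. The loads that were lost have total weight $O(\delta V)$. So the arrangement just constructed has value at least $\pr(P')-O(\delta V)$. Conversely, Lemma~\ref{lem:assemble} and scaling down turn any arrangement into a plan whose profit is at least its value minus $O(\delta V)$. To meet \eqref{eq:target}, it remains to find an arrangement of maximum value.

A state of the dynamic program consists of a node of the tree and the following data:
\begin{enumerate}
\item the templates of its proper ancestors;
\item for each bin or elevator position of these templates, the number of fitting pieces that the leaves in its subtree must supply;
\item for each pair $(w_C,q_C)$, the number of template copies with that pair at the node and below it.
\end{enumerate}
The table stores the largest value that the templates at the node and below it can have under these requirements. There are $O(L)$ templates in the first item, $O(L)$ counts in the second, and at most $hL$ counts in the third. Each count is at most $|R|$, so there are $N^{O(L)}$ states.

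At a leaf, the counts in the third item must be zero. Each request is served by the smallest fitting piece at that bin or elevator. The state is feasible exactly when these pieces exist and their total size respects the enlarged capacity. At a cell, we enumerate its templates and multiplicities and add their requests to those of the ancestors. We then divide the requests and the remaining counts among the children, processing one child at a time and storing the partial totals. This takes $N^{O(L)}$ time per state. The root has no templates and combines its children in the same way. There we keep only the count vectors that have total weight at most $4V$ and can be matched to distinct trucks. Both conditions can be tested from the counts, because a truck fits exactly when its enlarged capacity is at least $q_C$.

The total time is $N^{O(L)}=N^{O(\log N)}$. If every delivery costs at least $\beta\max_ru_r$, then every candidate has size between $\frac\beta2\max_ru_r$ and $2\max_ru_r$. In that case $L=O(1)$ and the time is polynomial.
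\end{proof}

\section{Complexity Proofs}
We now show that three natural strengthenings of the schemes are impossible. We use two problems, each of which is NP-hard to approximate within some constant factor. The first is maximum 3-dimensional matching (3-DM), which asks for the largest number of pairwise disjoint triples in a set $T\subseteq X\times Y\times Z$ \citep{kann_91}. The second is minimum vertex cover in cubic graphs \citep{ak_00}.

\begin{theorem}\label{thm:hard}
Suppose that $\mathrm P\ne\mathrm{NP}$, and consider $GM$ with $k=2$ and identical trucks.
\begin{enumerate}
\item[(a)] Let all bins be at one point and all elevators at another. No algorithm finds an $\eps$-optimal plan in time polynomial in $N$ and $1/\eps$. Moreover, for some $\eps_0>0$, no polynomial-time algorithm always obtains $1-\eps_0$ times the maximum profit.
\item[(b)] If the mixing costs may form an arbitrary metric, then for some $\eps_1>0$ no polynomial-time algorithm finds an $\eps_1$-optimal plan, even with one elevator location.
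\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
As in the second reduction of \citet{noor_np}, we identify a pair of bins by its average protein. Because our prices are monotone, protein supplies only one of the two inequalities needed for this. The stocks supply the other.

Given a 3-DM instance, number the elements of $X\cup Y$ as $1,\dots,n$ and put $a_i=i+2ni^2$. For $i\ne j$, the sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. Let $\eta=1/(100a_n^2)$ and $\zeta=\eta/4$. Construct the following instance.
\begin{itemize}
\item Bin $i$ has stock $\frac12+\eta a_i$ and protein $-a_i$. An increasing affine map of all proteins and thresholds turns them into percentages.
\item Each $z\in Z$ has an elevator of capacity $\frac32$. For each $(i,j,z)\in T$, with $c=a_i+a_j$, it offers the grade $\tau=-\frac c2-\frac14$, $\pi=\frac{1+\zeta}{1+\eta c}$.
\item There are $|Z|$ trucks of capacity $\frac32$. Mixing is free and every delivery costs $1$.
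\end{itemize}
We claim that \emph{there is a plan of profit more than $\zeta(s-1)$ if and only if there is a matching of size $s$.}

\medskip\noindent\textbf{If part:}
For each triple $(i,j,z)$ of the matching, send both bins in full to $z$. The size is $q=1+\eta c$, and the left side of \eqref{eq:grade} is $q/4-\eta(a_i-a_j)^2/2>0$. Each such load earns $\zeta$.

\medskip\noindent\textbf{Only If part:}
Consider a load of positive profit sold at the grade of $(i,j,z)$. Its size satisfies
\[
q>\frac{1+\eta c}{1+\zeta}\ge1+\eta c-2\zeta=1+\eta\Big(c-\frac12\Big).
\]
It must therefore use two different bins $i'$ and $j'$. With $c'=a_{i'}+a_{j'}$ we have $q\le1+\eta c'$, so $c'\ge c$. Since $q>1$, both amounts are within $\eta a_n$ of $\frac12$. The protein of the load is then within $\eta a_n^2=\frac1{100}$ of $-c'/2$, and reaching the threshold forces $c'\le c$. Hence $\{i',j'\}=\{i,j\}$ and the profit is at most $\zeta$. The load uses more than half of each of its bins and of its elevator. So the loads of positive profit form a matching, and there are at least $s$ of them.

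\medskip
If a maximum matching has size $s^*$, the maximum profit is thus $\zeta s^*$, and a plan of profit $g$ yields a matching of size at least $g/\zeta$. This proves the second assertion. For the first, note that $\pi^*\le1$ and every plan has volume at most $n$. An $\eps$-optimal plan for $\eps=\zeta/(2n)$ therefore yields a maximum matching, and this $1/\eps$ is polynomial in $n$.
\end{proof}

\begin{proof}[Proof of (b)]
Take a cubic graph with $n$ vertices and minimum vertex cover size $s^*$, so that $s^*\ge n/2$. Construct the following instance.
\begin{itemize}
\item Each vertex has a bin of stock $0.3$ and a partner bin of stock $0.7$. Each edge has a bin of stock $0.9$.
\item Mixing a vertex bin with its partner, or with the bin of an incident edge, costs $0.05$. Any other two distinct bins cost $0.1$, and $\mix(b,b)=0$. These costs form a metric.
\item There are $5n/2$ trucks of capacity $1$. One elevator buys all grain at price $1$, and every delivery costs $0.9$.
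\end{itemize}
Given a minimum cover, fill one truck for each edge using $0.1$ from a covering vertex, and one for each vertex outside the cover using its partner. This earns $0.05\,(5n/2-s^*)$ with volume at most $5n/2\le5s^*$.

Conversely, a load of positive profit uses a pair of mixing cost $0.05$, has size above $0.95$, and earns at most $0.05$. Each edge bin and each partner bin lies in at most one such load. A load with the partner takes more than $0.25$ from the vertex bin and a load with an edge takes more than $0.05$, so no vertex has both kinds. Suppose that a plan has $f$ loads of positive profit. The vertices with no such partner load, together with one endpoint of each edge that has no such load, form a cover of size at most $5n/2-f$. An $\eps$-optimal plan has $f\ge5n/2-s^*-100\eps s^*$, so it yields a cover of size at most $(1+100\eps)s^*$.
\end{proof}

\section{Conclusion}
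With monotone prices and a bounded number of bins per truck, grain mixing can be solved in polynomial time up to any fixed fraction of the top price per bushel, provided that there are boundedly many bin sites or, for Euclidean costs, boundedly many elevator locations. Under these conditions, sharp protein thresholds, unequal trucks and elevator capacities do not prevent near-optimal planning. Theorem~\ref{thm:hard} shows that some restriction on the costs is needed and that the error cannot in general be measured against the net profit.

For Euclidean instances with arbitrarily many elevator locations and arbitrarily cheap deliveries, we have obtained only quasi-polynomial time. We leave open whether polynomial time is possible there, and whether the exponent in Theorem~\ref{thm:ptas} can be made independent of $\eps$.

\end{document}
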